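# No Parameter-Free Learning Beyond Lipschitz Continuity: A Riemannian Lower Bound for Local Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Against Riemann–Lipschitz convex losses, online mirror descent with step-size $\alpha/\sqrt T$ has regret $O((D/\alpha+\alpha)\sqrt T)$, where $D$ is the Bregman divergence between the comparator and the starting point. In Euclidean space, parameter-free methods reduce the dependence on $D$ from linear to nearly square-root. We show that this is impossible in general Riemannian geometries if each loss is observed only near the point played. For $\rho=H/\alpha^2\ge1$ and $T\gtrsim\rho\log^2(2\rho)$, we construct a geometry with $D\le H$ in which every policy can be forced to incur either $\Omega(\alpha\sqrt T)$ regret against the starting point or $\Omega(H\sqrt T/\alpha)$ regret against the best action. This holds for randomized policies that know the geometry, face one fixed loss, and receive exact values and gradients. The dimension is polynomial in $T$ when $\rho\le T^{1-\varepsilon}$ for fixed $\varepsilon>0$. With noisy gradients, it can be taken independent of $T$. We also show that, for long enough horizons, knowing $D$ only up to a factor $\rho$ costs a worst-case factor $\Theta(\rho^{1/4})$ in regret.

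## 1 Introduction

Many losses in learning and imaging have gradients that no single norm controls well. Antonakopoulos, Belmega and Mertikopoulos [1] handle them by measuring gradients in a Riemannian metric and using a regularizer that is strongly convex relative to this metric. With all moduli normalized to one, they show that online mirror descent (OMD), started at $x_c$ with step-size $\alpha/\sqrt T$, satisfies

$$\mathbb E[\mathrm{Reg}_x(T)]\le\Big[\frac{D(x,x_c)}{\alpha}+\frac\alpha2\Big]\sqrt T. \tag{1}$$

The best $\alpha$ gives regret $\sqrt{2DT}$, but it depends on the unknown quantity $D=D(x,x_c)$. Remark 3 of [1] asks whether an adaptive policy can recover the optimized bound when the problem's constants are unknown.

There is good reason to expect so. In Euclidean space, parameter-free methods use one gradient per round and achieve regret $O\big((\alpha+\sqrt{D\log(2+D/\alpha^2)})\sqrt T\big)$ against all comparators at once [5, 11]. Similar bounds hold when gradients grow linearly [8]. We therefore ask: *Does the linear dependence on $D$ in (1) come from the algorithm, or from the Riemannian setting itself?*

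**Our approach and contributions.** We show that it comes from the setting. Our results concern policies that observe each loss only near the point they play, and they are worst-case over geometries.

1. The trade-off in (1) is optimal up to absolute constants throughout the range $\alpha^2\le D\lesssim\alpha^2T/\log^2T$ (Theorem 1). At the top of this range, (1) is within a logarithm of the guarantee obtained by never moving.
2. Guaranteeing regret $B\ge\log T$ against $x_c$ forces regret $\Omega(T/B)$ against some comparator with $D\le1$ (Corollary 1). In Euclidean space, the two regrets can be $O(1)$ and $O(\sqrt{T\log T})$.
3. If $D$ is known only up to a factor $\rho$ and $T\gtrsim\sqrt\rho\log^2(2\rho)$, the optimal overhead over the tuned bound is $\Theta(\rho^{1/4})$ (Theorem 2). Constant step-size OMD attains it.

In a normed space, a learner can explore cheaply by taking small steps around $x_c$. We remove this option by building a truncated cone in which playing at height $r$ incurs a loss of order $r$ and reveals only $O(r)$ letters of a hidden word. Reading the word thus costs about the same at every height, and the learner must read it to find out whether any action is much better than $x_c$. The main difficulty is to construct one metric, independent of the word, for which all these losses are Riemann–Lipschitz.

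**Related work.** Parameter-free learning in normed spaces is developed in [5, 7, 11]. The closest positive result is due to Jacobsen and Cutkosky [8], who obtain regret $\tilde O((G\|x\|+L\|x\|^2)\sqrt T)$ when $\|\nabla f_t(x)\|\le G+L\|x\|$. This is $\tilde O(\sqrt{DT})$ for a conformal metric and a quartic regularizer. Our results show that it cannot be extended to all metrics.

Zhou et al. [16] prove bounds of the form (1) under relative Lipschitz continuity, a variant of a condition of Lu [10]. Their condition is implied by the hypotheses of [1], so our lower bounds apply to it as well. The method of [2] adapts to unknown continuity and smoothness parameters, which is a different question.

Polynomial penalties for adaptation are known when the distance to the comparator and the Lipschitz constant are *both* unknown [4, 12]. With a known Lipschitz constant, the Euclidean price of adaptivity is only $\Theta(\sqrt{\log\rho})$ [4, 11]. In our lower bounds, the Lipschitz constant, metric, regularizer and horizon are all known. The resulting trade-off resembles Lattimore's regret frontier for bandits [9], although our learner sees exact gradients.

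We borrow several standard devices: chains of affine functions [13], hidden random directions [15], quadratic smoothing [14], gradients revealed with small probability [3], and the dyadic decomposition used in the Rademacher–Menshov inequality and in private counting [6].

## 2 Problem setup

A *geometry* consists of a compact convex set $\mathcal X\subset\mathbb R^d$, a smooth Riemannian metric with local norms $\|\cdot\|_x$, and a regularizer $h$, smooth near $\mathcal X$, such that

$$D(x',x):=h(x')-h(x)-\langle\nabla h(x),x'-x\rangle\ge\tfrac12\|x'-x\|_x^2\qquad\text{for all }x,x'\in\mathcal X. \tag{2}$$

We also require a point $x_c\in\mathcal X$ at which $h$ and $\nabla h$ vanish, so that $D(x,x_c)=h(x)$. The *depth* of the geometry is $\max_{\mathcal X}h$. A loss $f$ is *admissible* if it is convex, $C^1$, and satisfies

$$\|\nabla f(x)\|_{x,*}\le1\qquad\text{for all }x\in\mathcal X, \tag{RLC}$$

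where $\|\cdot\|_{x,*}$ is the dual norm. This is a special case of the framework of [1].

At round $t$, a possibly randomized policy chooses $X_t\in\mathcal X$ and pays $f_t(X_t)$. Its regret is

$$\mathrm{Reg}_x(T)=\sum_{t=1}^T[f_t(X_t)-f_t(x)],\qquad \mathrm{Reg}(T)=\max_{x\in\mathcal X}\mathrm{Reg}_x(T).$$

The policy knows the geometry and the horizon. We consider two kinds of feedback.

1. *Local feedback.* An oracle returns an answer that is the same for any two losses agreeing on a neighborhood of $X_t$. It may include the exact value, the gradient, and any higher derivatives that exist.
2. *Noisy feedback.* The policy receives a vector $V_t$ which, conditionally on the past and on $X_t$, has mean $\nabla f_t(X_t)$ and satisfies $\mathbb E\|V_t\|_{X_t,*}^2\le1$.

By [1, Theorem 1(b)], OMD satisfies (1) under noisy feedback, and hence with exact gradients. That theorem is stated for the best action, but its proof applies to every fixed $x\in\mathcal X$.

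**A note on notation.** Norms and inner products without a subscript are Euclidean. We identify quadratic forms with symmetric operators. For a word $v$, we write $|v|$ for its length and $v|_i$ for its prefix of length $i$. The word $v^{(t)}$ is $v$ with its last $t$ letters deleted, and is the empty word $\varnothing$ if $t\ge|v|$.

## 3 A family of hard losses

Fix positive integers $n,R$ such that

$$\lambda^2R\le n,\qquad\text{where }\lambda=1+\lceil\log_2(16n^2)\rceil. \tag{3}$$

Let $\beta=\lfloor n/(\lambda R)\rfloor\ge\lambda$, and let $\kappa$ be the least positive integer with $\beta^\kappa\ge R$. Then $\kappa\le\lambda$, so $\kappa\beta\le n/R$.

### 3.1 The feasible region

Let $\mathcal W$ be the set of words of length at most $n+R$ over an alphabet of $64n^2$ letters. Words of length $n+R$ are called *leaves*. Put $\eta=1/(64n^2)$, and choose unit vectors $\varphi(v)\in\mathbb R^{d_0}$, $v\in\mathcal W$, whose pairwise inner products are at most $\eta$ in absolute value. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with $d_0=O(\eta^{-2}\log|\mathcal W|)=n^{O(1)}$.

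With $e_i$ the standard basis of $\mathbb R^{n+R}$, define for $v\ne\varnothing$

$$a_v=e_{|v|}\otimes\varphi(v)\otimes\varphi(v^{(\beta)})\otimes\varphi(v^{(\beta^2)})\otimes\cdots\otimes\varphi(v^{(\beta^\kappa)}). \tag{4}$$

These unit vectors span a space $\mathcal Z$ of dimension $n^{O(\kappa)}$. Words of different lengths give orthogonal vectors, and distinct words give $|\langle a_u,a_v\rangle|\le\eta$. On a first reading, the $a_v$ may be regarded as orthonormal, since (4) serves only to keep the dimension small.

Set $s_w=\sum_{i=1}^{|w|}a_{w|_i}$ and $\mathcal K=\mathrm{conv}\{s_w:w\in\mathcal W\}$. The feasible region is the polytope

$$\mathcal X=\{(r,z):1\le r\le R,\ z\in r\mathcal K\},\qquad x_c=(1,0).$$

For $x=(r,z)\in\mathcal X$, let $\nu$ be the probability vector of least Euclidean norm with $z/r=\sum_w\nu_ws_w$. Let $y_v$ be the $\nu$-mass of the words having $v$ as a prefix. The *heavy words* at $x$ are

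$$S(x)=\{v\in\mathcal W:y_v\ge1/(8n)\}.$$

This set contains $\varnothing$, is closed under prefixes, and has at most $8n$ words of each length. In particular, it has at most $16n^2$ nonempty words.

### 3.2 The losses

For $w\in\mathcal W$, $k\in\{0,\dots,n\}$ and $b\in\{1,\dots,R\}$, define the block vector and affine *piece*

$$A^w_{k,b}=\frac1b\sum_{k<i\le\min\{k+b,|w|\}}a_{w|_i},\qquad 
\ell^w_{k,b}(r,z)=\frac r2-\frac{kr}{4n}+\frac{2br-b^2}{4R}-\langle A^w_{k,b},z\rangle.$$

When we maximize over pieces, the term in $k$ favors early blocks, and the term in $b$ favors blocks of length about $r$. With $\mu=1/(32n)$, let

$$f_w(x)=\max_\pi\Big\{\sum_{k,b}\pi_{k,b}\,\ell^w_{k,b}(x)+\frac\mu2(1-\|\pi\|^2)\Big\}, \tag{5}$$

where $\pi$ ranges over probability vectors. Each leaf $\sigma$ gives two losses,

$$f^-_\sigma=f_{\sigma|_n}\qquad\text{and}\qquad f^+_\sigma=f_\sigma.$$

The starting point is nearly optimal for the first, while the second has a much better action at height $R$.

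**Lemma 1.** *Every $f_w$ is convex and $C^1$. For every leaf $\sigma$ and $(r,z)\in\mathcal X$,*

$$f^-_\sigma(r,z)\ge r/4,\qquad f^-_\sigma(x_c)\le1,\qquad \min\nolimits_{\mathcal X} f^+_\sigma\le(1-R)/4.$$

The next lemma limits what one query reveals to a policy that knows the first $p$ letters of $\sigma$.

**Lemma 2.** *Let $x=(r,z)\in\mathcal X$, let $\sigma$ be a leaf, and let $p\ge0$ be an integer with $p':=p+\lfloor3r\rfloor<n$. If $\sigma|_{p+1}\notin S(x)$, then the functions $f_{\sigma|_i}$, $p'\le i\le n+R$, agree on a neighborhood of $x$.*

Both lemmas are proved in Appendix A.

## 4 The metric and the regularizer

The metric must be large enough to control the gradients of all the $f_w$. It must also be small enough for (2), which involves points $x'$ far from $x$. These requirements are compatible because only blocks that start at a heavy word contribute to $\nabla f_w(x)$. All such blocks are controlled by one quadratic form that is small on the whole of $\mathcal K$.

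**Lemma 3.** *Let $S\subset\mathcal W$ contain $\varnothing$, be closed under prefixes, and have at most $16n^2$ nonempty words. There is a positive-definite quadratic form $P_S$ on $\mathcal Z$ such that:*

*a) $\langle A^w_{k,b},\zeta\rangle^2\le P_S(\zeta)$ for all $\zeta\in\mathcal Z$, whenever $k\le|w|$ and $w|_k\in S$.*

*b) $P_S(y)\le36n/R$ for all $y\in\mathcal K$.*

We glue these forms with a partition of unity and pair them with the regularizer

$$h(r,z)=\frac{8\|z\|^2}{r}+\frac{1200\,n}{R}(r-1)^2. \tag{6}$$

**Proposition 1.** *There is a smooth metric on $\mathcal X$ which forms a geometry with (6) and for which every $f_w$ is admissible. Moreover, $h(r,z)\le C_0nr$ on $\mathcal X$, where $C_0=1216$.*

The proofs are in Appendix B.

## 5 Analysis and results

Throughout this section, $c,C>0$ are absolute constants. All the lower bounds use a constant sequence of losses $f_t=f$.

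### 5.1 The regret trade-off

**Theorem 1.** *Let $\alpha>0$, $H\ge\alpha^2$, $\rho=H/\alpha^2$ and $T\ge C\rho\log^2(2\rho)$. There is a geometry of depth at most $H$ with the following properties.*

*a) For every policy with local feedback, some admissible loss gives*

$$\mathbb E[\mathrm{Reg}_{x_c}(T)]\ge c\,\alpha\sqrt T\qquad\text{or}\qquad\mathbb E[\mathrm{Reg}(T)]\ge c\,\frac H\alpha\sqrt T. \tag{7}$$

*b) For every horizon $T'\ge T$ and every policy with noisy feedback, some admissible loss and oracle give (7) with $T'$ in place of $T$.*

*c) The dimension is $T^{O(\log 2\rho)}$. It is also $T^{O(1/\varepsilon)}$ if $\rho\le T^{1-\varepsilon}$ with $0<\varepsilon\le1$.*

By (1), OMD keeps the two regrets in (7) below $\frac12\alpha\sqrt T$ and $\frac32H\sqrt T/\alpha$ respectively. Thus no policy improves on both by more than a constant factor. Taking $T$ of order $\rho^2$ in part (b) gives a single geometry, of dimension polynomial in $\rho$, in which the noisy lower bound holds for all longer horizons.

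The theorem also constrains every guarantee expressed in terms of the Bregman divergence.

**Corollary 1.** *Let $T$ exceed a suitable absolute constant, and let $\Psi:[0,\infty)\to(0,\infty)$ be nondecreasing. Suppose that every geometry admits a policy with local feedback such that $\mathbb E[\mathrm{Reg}_x(T)]\le\Psi(D(x,x_c))$ for all $x$ and all admissible loss sequences. Then, with $\alpha=\Psi(0)/\sqrt T$ and an absolute constant $c'>0$,*

$$\Psi(D)\ge c'\min\Big\{\Big(\frac D\alpha+\alpha\Big)\sqrt T,\ \frac{T\sqrt D}{\log T}\Big\}\qquad\text{for all }D\ge0.$$

A second term in the minimum is necessary, since always playing $x_c$ gives regret at most $T\sqrt{2D}$ by (RLC) and (2).

### 5.2 The price of adaptivity

A polynomial loss remains even if regret is measured only against the best action. Following Carmon and Hinder [4], we compare with the bound available to a policy that is told the scale of $D(x^*,x_c)$ within a range $[D_0,D_1]$.

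**Theorem 2.** *Let $0<D_0\le D_1$, $\rho=D_1/D_0$ and $T\ge C\sqrt\rho\log^2(2\rho)$. There is a geometry of depth at most $D_1$ in which, for every policy with local feedback, some admissible loss $f$ gives*

$$\mathbb E[\mathrm{Reg}(T)]\ge c\,\rho^{1/4}\sqrt{\max\{D_0,D(x^*,x_c)\}\,T}\qquad\text{for all }x^*\in\arg\min\nolimits_{\mathcal X} f.$$

*Conversely, in every geometry of depth at most $D_1$, OMD with $\alpha=(D_0D_1)^{1/4}$ satisfies the reverse inequality with $3/2$ in place of $c$, for every admissible loss sequence and every best action $x^*$.*

Both theorems rest on one dilemma. To distinguish $f^-_\sigma$ from $f^+_\sigma$, a policy must play heights summing to $\Omega(n)$. When $n$ is a large enough multiple of $T$, this costs $\Omega(n)$ regret against $x_c$ if the loss is $f^-_\sigma$. A policy that declines loses $\Omega(R)$ per round if the loss is $f^+_\sigma$. The product of the two costs is of order $nRT$, which is the depth times the horizon. Appendices C and D give the details.

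## 6 Concluding remarks

Under local feedback, constant step-size mirror descent gives the optimal regret trade-off for general Riemann–Lipschitz problems, up to constants and over the range in Theorem 1. Better guarantees must use more information about the losses, or more structure in the metric, as in [8].

Our lower bounds do not cover policies that see entire loss functions, and they concern regret rather than the error of a final output. It remains open which metrics admit parameter-free methods, and whether the logarithm in Corollary 1 can be removed.

## A Properties of the losses

*Proof of Lemma 1.* The function $f_w$ is a maximum of affine functions, and the maximizer $\pi(x)$ in (5) is unique and continuous in $x$. Hence $f_w$ is convex and $C^1$, with

$$\nabla f_w(x)=\sum_{k,b}\pi_{k,b}(x)\nabla\ell^w_{k,b},\qquad \max_{k,b}\ell^w_{k,b}\le f_w\le\max_{k,b}\ell^w_{k,b}+\frac\mu2. \tag{A.1}$$

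For $w=\sigma|_n$ we have $A^w_{n,1}=0$, so $f^-_\sigma\ge\ell^w_{n,1}\ge r/4$. Since $2br-b^2\le r^2$, every piece is at most $3/4$ at $x_c$. Finally, $\langle A^\sigma_{k,b},s_\sigma\rangle=1$ for all $k,b$, so every piece of $f^+_\sigma$ is at most $R/2+R/4-R=-R/4$ at $(R,Rs_\sigma)$. The claims follow from (A.1). ∎

Call $(k,b)$ *active for $w$ at $x$* if $\ell^w_{k,b}(x)$ is within $2\mu$ of the largest piece of $f_w$ at $x$. The optimality conditions for (5) give $\pi_{k,b}=(\ell^w_{k,b}-\gamma)_+/\mu$ for some $\gamma\in\mathbb R$. As all weights are at most one, every piece of positive weight is within $\mu$ of the largest.

For $x\in\mathcal X$, choose an open neighborhood $U_x\subset\mathbb R\times\mathcal Z$ on which each of the finitely many pieces, for all $w$, differs from its value at $x$ by less than $\mu/2$. Then

$$\text{every piece of $f_w$ with positive weight at a point of $U_x$ is active for $w$ at $x$.} \tag{A.2}$$

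**Lemma A.1.** *If $(k,b)$ is active for $w$ at $x=(r,z)\in\mathcal X$, then:*

*a) $b\ge r/2$.*

*b) $k\le|w|$ and $w|_k\in S(x)$.*

*c) If $k<n$, then $b\le3r$.*

*Proof.* Put $y_i=y_{w|_i}$ for $i\le|w|$ and $y_i=0$ for $i>|w|$. This sequence is nonnegative and nonincreasing. We have $z/r=\sum_{v\ne\varnothing}y_va_v$, and the masses of the words of any given length sum to at most one. Therefore $|\langle a_v,z\rangle-ry_v|\le\eta r\le\mu$. It follows that $\ell^w_{k,b}(x)$ is within $\mu$ of

$$L_{k,b}=\frac r2-\frac{kr}{4n}+\frac{2br-b^2}{4R}-\frac rb\sum_{i=k+1}^{k+b}y_i.$$

So if $(k,b)$ is active, no $L_{k',b'}$ exceeds $L_{k,b}$ by more than $4\mu=1/(8n)$. We use $R\le n$ below.

a) Suppose $b\le r-1$. Then $b+1\le R$, and extending the block to the right does not increase its average. Thus

$$L_{k,b+1}-L_{k,b}\ge\frac{2r-2b-1}{4R}\ge\frac1{4n},$$

a contradiction. Hence $2b\ge b+1>r$.

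b) The case $k=0$ is immediate. For $k\ge1$,

$$L_{k-1,b}-L_{k,b}=\frac r{4n}-\frac rb(y_k-y_{k+b})\ge r\Big(\frac1{4n}-y_k\Big).$$

Since $r\ge1$, this forces $y_k\ge1/(8n)$, which gives both claims.

c) Suppose $k<n$ and $b>3r$. Removing the first term of the block does not increase its average, so

$$L_{k+1,b-1}-L_{k,b}\ge\frac{2b-1-2r}{4R}-\frac r{4n}\ge\frac{2b-1-3r}{4R}\ge\frac1{2n},$$

again a contradiction. ∎

*Proof of Lemma 2.* Let $w=\sigma|_i$ with $i\ge p'$, and let $(k,b)$ be active for $w$ at $x$. Since $S(x)$ is closed under prefixes, Lemma A.1(b) gives $k\le p<n$. Part (c) then gives $k+b\le p'$. By (A.2), on $U_x$ we may restrict (5) to the pieces with $k+b\le p'$. These pieces do not depend on $i$. ∎

## B Construction of the metric

*Proof of Lemma 3.* We construct one form for the words in $S$ and another for those outside it.

**Words in $S$.** List the $M\le16n^2$ nonempty words of $S$ in lexicographic order, and identify them with an initial segment of $\{1,\dots,2^{\lambda-1}\}$. For each such word $u$, let

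$$\Delta_u(\zeta)=\langle a_u,\zeta\rangle-\sum_{v\in S:\ v^{(1)}=u}\langle a_v,\zeta\rangle.$$

With $J$ ranging over the dyadic intervals at all $\lambda$ scales, and unused indices contributing zero, define

$$P^{\rm in}(\zeta)=2\lambda\sum_J\Big(\sum_{u\in J}\Delta_u(\zeta)\Big)^2.$$

For nonempty $v\in S$, the words of $S$ having $v$ as a prefix form an interval. The sum of $\Delta_u(\zeta)$ over this interval telescopes to $\langle a_v,\zeta\rangle$. Every interval is a disjoint union of at most $2\lambda$ dyadic intervals, so Cauchy–Schwarz gives

$$\langle a_v,\zeta\rangle^2\le P^{\rm in}(\zeta)\qquad\text{for }v\in S\setminus\{\varnothing\}. \tag{B.1}$$

Now take $\zeta=s_w$. The number $\langle a_u,s_w\rangle$ is within $\eta$ of the indicator that $u$ is a prefix of $w$. With exact indicators, at most one $\Delta_u$ would be nonzero, and it would equal one. Each error enters at most two of the $\Delta_u$, so $\sum_u|\Delta_u(s_w)|\le1+2\eta M\le2$. Each scale therefore contributes at most $4$ to the sum over $J$, and

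$$P^{\rm in}(s_w)\le8\lambda^2. \tag{B.2}$$

**Words outside $S$.** Put $t_0=0$ and $t_j=\beta^j$ for $1\le j\le\kappa$. Let $\Pi_j$ be the orthogonal projection onto

$$E_j=\mathrm{span}\{a_v:v\ne\varnothing,\ v^{(t_j)}\in S\}.$$

Since $E_0\subset E_j$, the operator $\Pi_j-\Pi_0$ is also an orthogonal projection. All these projections preserve the mutually orthogonal subspaces $\mathrm{span}\{a_v:|v|=i\}$. We claim that

$$\|\Pi_ja_v\|^2\le\eta\qquad\text{if }v^{(t_j)}\notin S. \tag{B.3}$$

Indeed, by (4), $E_j$ lies in the tensor product obtained by restricting the factor with lag $t_j$ to $F=\mathrm{span}\,\varphi(S)$. The Gram matrix of $\varphi(S)$ has least eigenvalue at least $1-\eta|S|$, and $\eta|S|\le1/2$. For $u\notin S$, the projection of $\varphi(u)$ onto $F$ thus has squared norm at most $\eta^2|S|/(1-\eta|S|)\le\eta$. This proves (B.3).

Define

$$P^{\rm out}(\zeta)=\sum_{j=1}^\kappa\beta^{1-j}\|(\Pi_j-\Pi_0)\zeta\|^2.$$

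By orthogonality, $\|(\Pi_j-\Pi_0)s_w\|^2$ is the sum of $\|(\Pi_j-\Pi_0)a_v\|^2$ over the nonempty prefixes $v$ of $w$. Prefixes in $S$ contribute zero. At most $\beta^j$ other prefixes satisfy $v^{(t_j)}\in S$, and each contributes at most one. The rest contribute at most $\eta$ each, by (B.3). The total is at most $\beta^j+2n\eta\le2\beta^j$, so

$$P^{\rm out}(s_w)\le2\kappa\beta. \tag{B.4}$$

**The combined form.** Let

$$P_S(\zeta)=3\big[P^{\rm in}(\zeta)+P^{\rm out}(\zeta)+\|\zeta\|^2/n\big].$$

By (B.2) and (B.4), $P_S(s_w)\le3(8\lambda^2+2\kappa\beta+2)\le36n/R$. Part (b) follows by convexity.

For part (a), split $A^w_{k,b}=A^{\rm in}+A^{\rm out}$ according to whether $w|_i\in S$. By (B.1), $\langle A^{\rm in},\zeta\rangle^2\le P^{\rm in}(\zeta)$. Choose $j\in\{1,\dots,\kappa\}$ with $\beta^{j-1}\le b\le\beta^j$. Since $w|_k\in S$, we have $A^{\rm out}\in E_j$. Moreover $\|A^{\rm out}\|^2\le1/b\le\beta^{1-j}$, and (B.3) gives $\|\Pi_0A^{\rm out}\|^2\le\eta\le1/n$. Therefore

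$$|\langle A^{\rm out},\zeta\rangle|\le|\langle A^{\rm out},(\Pi_j-\Pi_0)\zeta\rangle|+|\langle\Pi_0A^{\rm out},\zeta\rangle|\le\sqrt{P^{\rm out}(\zeta)}+\|\zeta\|/\sqrt n.$$

Adding the bound for $A^{\rm in}$ and applying Cauchy–Schwarz proves (a). ∎

*Proof of Proposition 1.* Cover $\mathcal X$ by finitely many of the neighborhoods $U_{x_i}$ from Appendix A. Take smooth functions $\psi_i\ge0$, supported in $U_{x_i}$, that sum to one near $\mathcal X$. For $x=(r,z)$ and $y=z/r$, set

$$P_x=\sum_i\psi_i(x)P_{S(x_i)},\qquad Q_x=2\Big(P_x^{-1}+\frac r2\,\mathrm{Id}\Big)^{-1}.$$

Then $Q_x\preccurlyeq2P_x$ and $Q_x\preccurlyeq(4/r)\,\mathrm{Id}$. Define the metric by

$$\|(\delta r,\delta z)\|_x^2=8(\delta r)^2+2Q_x(\delta z-y\,\delta r).$$

It is smooth and positive-definite, and it does not depend on $w$.

**Admissibility.** Consider a piece of $f_w$ with positive weight at $x$, and let $A=A^w_{k,b}$ be its block vector. By (A.2), the piece is active at $x$ and at every $x_i$ with $\psi_i(x)>0$. Lemmas A.1(b) and 3(a) give $\langle A,\zeta\rangle^2\le P_x(\zeta)$ for all $\zeta$, which means $\langle A,P_x^{-1}A\rangle\le1$. Lemma A.1(a) gives $\|A\|^2\le1/b\le2/r$. Hence $\langle A,Q_x^{-1}A\rangle\le1$, that is,

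$$\langle A,\zeta\rangle^2\le Q_x(\zeta)\qquad\text{for all }\zeta\in\mathcal Z.$$

The derivative of the piece along $(\delta r,\delta z)$ is

$$\Big(\frac12-\frac k{4n}+\frac b{2R}-\langle A,y\rangle\Big)\delta r-\langle A,\delta z-y\,\delta r\rangle.$$

Since $|\langle A,y\rangle|\le1$, the coefficient in parentheses has absolute value at most $2$. The square of the derivative is therefore at most $\|(\delta r,\delta z)\|_x^2$. By (A.1), $f_w$ satisfies (RLC).

**Strong convexity.** Let $x'=(r',z')\in\mathcal X$, $y'=z'/r'$ and $\zeta=z'-r'y=r'(y'-y)$. Direct computation gives

$$D(x',x)=\frac{8\|\zeta\|^2}{r'}+\frac{1200\,n}R(r'-r)^2,\qquad\tfrac12\|x'-x\|_x^2=4(r'-r)^2+Q_x(\zeta).$$

If $r'\le2r$, then $Q_x(\zeta)\le4\|\zeta\|^2/r\le8\|\zeta\|^2/r'$. If $r'>2r$, then $r'\le2(r'-r)$, and Lemma 3(b) gives

$$Q_x(\zeta)\le2r'^2P_x(y'-y)\le\frac{288\,n}Rr'^2\le\frac{1152\,n}R(r'-r)^2.$$

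In both cases (2) holds.

Finally, $h$ and $\nabla h$ vanish at $x_c$. On $\mathcal X$ we have $\|z\|^2\le2nr^2$ and $(r-1)^2\le Rr$, so $h\le1216\,nr$. ∎

## C Analysis of an arbitrary policy

**Proposition C.1.** *Assume (3), $T\ge32$ and $n\ge48T$. In the geometry of Proposition 1, for every policy with local feedback, some admissible loss $f$ satisfies one of the following:*

*i) $\mathbb E[\mathrm{Reg}_{x_c}(T)]\ge n/48$, and $h(x^*)\le4C_0n$ for every minimizer $x^*$ of $f$ on $\mathcal X$.*

*ii) $\mathbb E[\mathrm{Reg}(T)]\ge RT/32$.*

*For noisy feedback and any horizon $T'\ge T$, the same holds for a suitable oracle, with both regret bounds multiplied by $\sqrt{T'/T}$.*

*Proof.* We treat both models together. Let $q=T/T'$, and let $\xi_1,\dots,\xi_{T'}$ be independent Bernoulli($q$) variables. After playing $X_t$, the policy learns $\xi_t$, and it receives local feedback on $f$ only if $\xi_t=1$. Call such rounds *informative*. The local model is the case $q=1$. Since $\xi_t$ is independent of $X_t$, for every fixed $f$ and $x$ we have

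$$\mathbb E\sum_{t=1}^{T'}\xi_t[f(X_t)-f(x)]=q\,\mathbb E[\mathrm{Reg}_x(T')]. \tag{C.1}$$

The number $\tau=\sum_t\xi_t$ has mean $T$, and Chebyshev's inequality gives $\mathbb P(\tau<T/2)\le4/T\le1/8$.

**An auxiliary run.** Draw a uniform leaf $\sigma$, independently of the $\xi_t$ and of the policy's random seed. Start with $p_0=0$. If the policy plays $x_j=(r_j,z_j)$ in its $j$-th informative round, set

$$p_j=p_{j-1}+\lfloor3r_j\rfloor.$$

If $p_j\ge n$, stop and say that the run *completes*. Otherwise, answer using the loss $f_{\sigma|_{p_j}}$ and continue, up to the horizon. This run has at most $n$ informative rounds.

Let $\Lambda$ be the event that $\sigma|_{p_{j-1}+1}\in S(x_j)$ in some informative round $j$. Up to and including the choice of $x_j$, the run has read only the first $p_{j-1}$ letters of $\sigma$. Conditionally on this history, the next letter is uniform among $64n^2$ values. The set $S(x_j)$ has at most $8n$ words of the relevant length, so

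$$\mathbb P(\Lambda)\le n\cdot\frac{8n}{64n^2}=\frac18.$$

Couple this run with the runs against $f^-_\sigma$ and $f^+_\sigma$, using the same seed and the same $\xi_t$. Outside $\Lambda$, Lemma 2 and induction show that all three runs play the same actions for as long as the auxiliary run lasts.

**Case 1: with probability at least $1/2$, the run completes and $\Lambda$ does not occur.** On this event, the heights played against $f^-_\sigma$ in informative rounds sum to at least $n/3$. By Lemma 1, $f^-_\sigma(r,z)-f^-_\sigma(x_c)\ge r/4-1$ everywhere on $\mathcal X$. Hence

$$\mathbb E\sum_t\xi_t[f^-_\sigma(X_t)-f^-_\sigma(x_c)]\ge\frac12\cdot\frac n{12}-T\ge\frac n{48}.$$

Lemma 1 also shows that every minimizer of $f^-_\sigma$ has $r\le4$, and thus $h\le4C_0n$.

**Case 2: otherwise.** With probability at least $1-\frac12-\frac18-\frac18=\frac14$, the run does not complete, $\Lambda$ does not occur, and $\tau\ge T/2$. On this event, Lemmas 1 and 2 give

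$$f^+_\sigma(x_j)=f^-_\sigma(x_j)\ge\tfrac14\ge\min\nolimits_{\mathcal X} f^+_\sigma+\tfrac R4$$

in every informative round. Suboptimality gaps are always nonnegative, so

$$\mathbb E\sum_t\xi_t\big[f^+_\sigma(X_t)-\min\nolimits_{\mathcal X} f^+_\sigma\big]\ge\frac14\cdot\frac T2\cdot\frac R4=\frac{RT}{32}.$$

In either case, some fixed leaf achieves the bound on the average. Let $f$ be the corresponding loss. Taking $q=1$ proves the claim for local feedback.

For noisy feedback, use the admissible loss $\sqrt q\,f$ and the signal $V_t=\xi_t\nabla f(X_t)/\sqrt q$. This signal is unbiased, has conditional second moment at most one, and can be computed from the feedback above. By (C.1), the expected regret for $\sqrt q\,f$ is $q^{-1/2}$ times the quantity just bounded. ∎

## D Proofs of the main results

For $\theta>0$, multiply the losses and local norms by $\theta$, and the regularizer by $\theta^2$. This preserves (2) and (RLC), multiplies regrets by $\theta$, and multiplies divergences by $\theta^2$. Below, $\gtrsim$ hides absolute constants.

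*Proof of Theorem 1.* Take

$$R=\lfloor\rho\rfloor,\qquad n=48T,\qquad\theta^2=\frac{\alpha^2}{C_0n}.$$

Since $\lambda=O(\log T)$, the assumption on $T$ implies (3) and $T\ge32$ when $C$ is large enough. The rescaled depth is at most $\theta^2C_0nR\le H$. The two bounds of Proposition C.1 become

$$\frac{\theta n}{48}\gtrsim\alpha\sqrt T,\qquad\frac{\theta RT}{32}\gtrsim\alpha\rho\sqrt T=\frac H\alpha\sqrt T.$$

This proves (a), and the noisy part of the proposition proves (b).

The dimension is $n^{O(\kappa)}$, and $\kappa\le1+\log_2R$. If $\rho\le T^{1-\varepsilon}$, then

$$\beta\ge\max\Big\{\lambda,\frac n{2\lambda R}\Big\}\ge\sqrt{\frac n{2R}}\ge T^{\varepsilon/2},$$

so $\kappa\le\lceil2/\varepsilon\rceil$. This proves (c). ∎

*Proof of Corollary 1.* Let $c,C$ be as in Theorem 1. We may assume $C\ge2$, $\log T\ge1$ and $T\ge C\log^2T$. If $D\le4\alpha^2/c^2$, the claim follows from $\Psi(D)\ge\Psi(0)=\alpha\sqrt T$. Otherwise, put

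$$\alpha_1=\max\{2\alpha/c,\ \sqrt{CD/T}\,\log T\}.$$

Then $1\le D/\alpha_1^2\le T/(C\log^2T)$, so Theorem 1 applies with $\alpha_1$ and $H=D$. The first alternative in (7) would give $\Psi(0)\ge c\alpha_1\sqrt T\ge2\Psi(0)$, which is impossible. The second alternative and the monotonicity of $\Psi$ give $\Psi(D)\ge cD\sqrt T/\alpha_1$. Together with $\Psi(D)\ge\alpha\sqrt T$, this proves the claim. ∎

*Proof of Theorem 2.* Take

$$R=\lfloor\rho\rfloor,\qquad n=48T\lceil\sqrt R\,\rceil,\qquad\theta^2=\frac{D_0}{C_0n}.$$

For $C$ large enough, the assumption on $T$ gives $T\ge32$, $\lambda=O(\log T)$ and $\lambda^2\sqrt R\le48T$, so (3) holds. The rescaled depth is at most $D_0R\le D_1$.

In alternative (i) of Proposition C.1, every minimizer has $D(x^*,x_c)\le4D_0$, and

$$\mathbb E[\mathrm{Reg}(T)]\ge\mathbb E[\mathrm{Reg}_{x_c}(T)]\ge\frac{\theta n}{48}\gtrsim\rho^{1/4}\sqrt{D_0T}.$$

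In alternative (ii), every minimizer has $D(x^*,x_c)\le D_1$, and

$$\mathbb E[\mathrm{Reg}(T)]\ge\frac{\theta RT}{32}\gtrsim\rho^{3/4}\sqrt{D_0T}=\rho^{1/4}\sqrt{D_1T}.$$

This proves the lower bound.

For the converse, let $\bar D=\max\{D_0,D(x^*,x_c)\}\in[D_0,D_1]$. With $\alpha=(D_0D_1)^{1/4}$, both $\bar D/\alpha$ and $\alpha$ are at most $\rho^{1/4}\sqrt{\bar D}$. Substituting in (1) completes the proof. ∎
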